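# An Exact Fisher Formula for the Leave-One-Out Error and Tight Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier with Fisher ratio $\mathcal F$ has risk at most $1/(1+\mathcal F)$, with equality for a worst-case distribution. We ask whether some learning rule turns this bound into an equality for *all* data. We construct a randomized rule whose leave-one-out error on every data set of $N$ samples is exactly $\frac12\big(\frac{1}{1+\widehat{\mathcal F}}+\frac{\widehat d}{N}\big)$, where $\widehat{\mathcal F}$ is the largest empirical Fisher ratio and $\widehat d$ is the rank of the data. The formula is thus an unbiased estimate of the risk under exchangeability alone. No rule does better on one labeling without doing worse on another, and for the square loss the dimension term must be twice as large. The proof rests on a new edge-isoperimetric inequality for quadratic forms on the hypercube. The identity extends to ridge penalties and importance weights.

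## 1 Introduction

The Fisher ratio is one of the oldest measures of the quality of a linear classifier. By the one-sided Chebyshev inequality [13], a classifier with positive mean margin and Fisher ratio $\mathcal F$ errs with probability at most $1/(1+\mathcal F)$. This fact underlies minimax probability machines [11], and half of the same quantity is a classical bound on the Bayes risk [5, Chapter 3]. Honorio and Jaakkola [10] studied the tightness of the bound for fixed weight vectors. They also showed that its empirical version concentrates, under fourth-moment or sub-Gaussian assumptions.

Tightness in [10] means that one distribution attains the bound. We consider the opposite order of quantifiers. *Is there one learning rule whose error is given by the Fisher ratio on every data set?*

The closest result comes from regression. Consider $N$ samples in $n$ dimensions, counting the intercept, and let $\widehat{\mathcal F}$ be their largest Fisher ratio. Forster and Warmuth [7] bounded the leave-one-out square loss of a modified least-squares predictor; related bounds appear in [15, 17]. Randomized rounding of their predictor gives a classifier whose leave-one-out error $\mathcal E$ satisfies:

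$$\mathcal E\le\frac12\left(\frac1{1+\widehat{\mathcal F}}+\frac{2n}{N}\right)\tag{1}$$

(Appendix A derives this bound and shows that this classifier needs the factor 2.)

A second line of work treats leave-one-out prediction as the problem of orienting the edges of the hypercube. The idea is due to [9] for realizable labels and to [12] for arbitrary labels; see also [1, 6]. Recently, [14] obtained $\mathcal E\le\mathcal E^*+120\sqrt{n\mathcal E^*/N}+7202\,n/N$, where $\mathcal E^*$ is the least empirical error in a class of VC dimension $n$. This can be smaller than eq.(1) when the best linear classifier is much better than its Fisher ratio indicates. As a function of $\widehat{\mathcal F}$, it carries an additional square-root term.

Exact error formulas are known when they are Lipschitz. Cover [4] showed that a function of $N$ labels with average $N/2$ is the expected number of mistakes of a sequential predictor if and only if flipping one label changes it by at most one. This covers the Hamming distance to a class plus a suitable constant (cf. [6]). It does not cover $N/(1+\widehat{\mathcal F})$, which one label can change by order $\sqrt N$.

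In this paper, we show that there is a learning rule for which, on every data set:

$$\mathcal E=\frac12\left(\frac1{1+\widehat{\mathcal F}}+\frac{\widehat d}{N}\right)\tag{2}$$

where $\widehat d\le n$ is the rank of the data (Theorem 4). This halves the dimension term of eq.(1), and no further uniform improvement is possible (Theorem 5). A better leave-one-out analysis of the square loss could not give this constant, because for that loss the factor 2 is necessary (Theorem 6). Our main tool is an isoperimetric inequality which, to our knowledge, is new (Theorem 1).

Taking expectations in eq.(2) gives an exact expression for the risk, with neither independence nor moment assumptions. A weighted version applies to transfer learning, a direction suggested in [10]. Our results concern what is statistically possible: the rule is not a linear classifier, and our construction takes time exponential in $N$.

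## 2 Preliminaries

We follow the notation of [10]. A sample consists of features $\mathbf x\in\mathbb R^{n-1}$ and a label $y\in\{-1,+1\}$. We write $\widetilde{\mathbf x}=\left[\begin{smallmatrix}\mathbf x\\1\end{smallmatrix}\right]$ and $\mathbf z=y\widetilde{\mathbf x}$. If $\mathbf z\sim\mathcal Z$ has finite second moments, we denote its mean by $\boldsymbol\mu$, its covariance by $\boldsymbol\Sigma$, and $\mathbb E[\mathbf z\mathbf z^{\mathrm T}]$ by $\mathbf S$.

For a ridge parameter $\lambda\ge0$, the largest Fisher ratio, the *Fisher bound* and the effective dimension are:

$$\mathcal F_\lambda=\sup_{\mathbf w}\frac{(\mathbf w^{\mathrm T}\boldsymbol\mu)^2}{\mathbf w^{\mathrm T}(\boldsymbol\Sigma+\lambda\mathbf I)\mathbf w},\qquad \mathcal L_\lambda=\frac1{1+\mathcal F_\lambda},\qquad d_\lambda=\operatorname{tr}\big(\mathbf S(\mathbf S+\lambda\mathbf I)^{+}\big)$$

Here $0/0=0$, $a/0=\infty$ for $a>0$, and $^+$ is the pseudoinverse. We omit the subscript when $\lambda=0$, so that $d$ is the rank of $\mathbf S$.

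For $b\ge0$ we have $\min_t[(1-ta)^2+t^2b]=1/(1+a^2/b)$. Minimizing first along each line through the origin, we obtain the familiar link with least squares:

$$\mathcal L_\lambda=\min_{\mathbf w}\ \mathbb E[(y-\mathbf w^{\mathrm T}\widetilde{\mathbf x})^2]+\lambda\|\mathbf w\|^2\tag{3}$$

A data set $D$ is an arbitrary list of $N=m+1$ samples, and $D_{-i}$ is the list without sample $i$. Hats denote quantities computed from the empirical distribution of $D$.

A *learning rule* is a Borel function $f(\mathbf x|T)\in[-1,1]$ of a test point $\mathbf x$ and a list $T$ of $m$ training samples, invariant under reordering $T$. It predicts $+1$ with probability $(1+f(\mathbf x|T))/2$. Its error probability on sample $i$ and its leave-one-out error are:

$$\ell_i=\frac{1-y_if(\mathbf x_i|D_{-i})}2,\qquad \mathcal E(f|D)=\frac1N\sum_{i=1}^N\ell_i$$

We regard a labeling $\mathbf y\in\{-1,+1\}^N$ as a vertex of the hypercube, where two vertices are adjacent if they differ in one coordinate. Given $\mathbf c\in[0,\infty)^N$, each edge in direction $i$ has capacity $c_i$. For a set $A$ of vertices, $\partial_{\mathbf c}(A)$ is the total capacity of the edges with exactly one endpoint in $A$. For a symmetric matrix $\mathbf H$, let:

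$$q_{\mathbf H}(\mathbf y)=\mathbf y^{\mathrm T}\mathbf H\mathbf y-\operatorname{tr}\mathbf H=\sum_{i\ne j}H_{ij}y_iy_j$$

This function sums to zero over the hypercube.

## 3 Exact Leave-One-Out Error

Let $\mathbf H$ be the hat matrix of least squares. Eq.(2) then requires $\sum_iy_if(\mathbf x_i|D_{-i})=q_{\mathbf H}(\mathbf y)$. The Vovk–Azoury–Warmuth predictions $\sum_{j\ne i}H_{ij}y_j$ [2, 19] solve this equation, but they can be of order $\sqrt N$ and so do not define probabilities. We view them as a flow on the hypercube, and show that this flow can be rerouted so that no edge carries more than one unit.

### 3.1 An Inequality on the Hypercube

First, we bound the amount of flow that must cross a cut. Passing to the union and the intersection of two slices is a classical step in bounds for the density of subgraphs of the hypercube (cf. [9]). The new step is to give these two sets opposite rank-one perturbations of the matrix.

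**Theorem 1.** *Let $\mathbf 0\preceq\mathbf H\preceq\operatorname{diag}(\mathbf c)$. Every set $A\subseteq\{-1,+1\}^N$ satisfies:*

$$\sum_{\mathbf y\in A}q_{\mathbf H}(\mathbf y)\le\partial_{\mathbf c}(A)\tag{4}$$

*Proof.* We use induction on $N$. If $N=1$ or $\mathbf c=\mathbf 0$, then $q_{\mathbf H}=0$. Otherwise, reorder the coordinates so that $c_N>0$ is the largest capacity. Write $\mathbf c=(\mathbf c',c_N)$ and:

$$\mathbf H=\begin{bmatrix}\mathbf G&\mathbf h\\\mathbf h^{\mathrm T}&\gamma\end{bmatrix},\qquad\kappa=\max(\gamma,c_N-\gamma)>0,\qquad\mathbf H_\pm=\mathbf G\pm\frac{\mathbf h\mathbf h^{\mathrm T}}\kappa$$

We start by checking that the induction hypothesis applies to $\mathbf H_\pm$. By the choice of $\kappa$:

$$\begin{bmatrix}\mathbf G&\mathbf h\\\mathbf h^{\mathrm T}&\kappa\end{bmatrix}\succeq\mathbf H\succeq\mathbf 0,\qquad\begin{bmatrix}\operatorname{diag}(\mathbf c')-\mathbf G&-\mathbf h\\-\mathbf h^{\mathrm T}&\kappa\end{bmatrix}\succeq\operatorname{diag}(\mathbf c)-\mathbf H\succeq\mathbf 0$$

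Taking Schur complements gives $\mathbf 0\preceq\mathbf H_-\preceq\mathbf H_+\preceq\operatorname{diag}(\mathbf c')$. Moreover, $\mathbf 0\preceq\mathbf H\preceq c_N\mathbf I$ implies $\mathbf H^2\preceq c_N\mathbf H$. The last diagonal entry of this inequality gives:

$$\|\mathbf h\|^2\le\gamma(c_N-\gamma)=\kappa(c_N-\kappa)\tag{5}$$

Next, we compare the quadratic forms. For $\mathbf u\in\{-1,+1\}^{N-1}$ and $s=\pm1$:

$$q_{\mathbf H}(\mathbf u,s)=q_{\mathbf G}(\mathbf u)+2s\,\mathbf h^{\mathrm T}\mathbf u,\qquad q_{\mathbf H_\pm}(\mathbf u)=q_{\mathbf G}(\mathbf u)\pm\frac{(\mathbf h^{\mathrm T}\mathbf u)^2-\|\mathbf h\|^2}{\kappa}$$

Together with eq.(5), these expressions yield:

$$q_{\mathbf H}(\mathbf u,+1)+q_{\mathbf H}(\mathbf u,-1)=q_{\mathbf H_+}(\mathbf u)+q_{\mathbf H_-}(\mathbf u)\tag{6}$$

$$q_{\mathbf H_+}(\mathbf u)+c_N-q_{\mathbf H}(\mathbf u,s)=\frac{(\mathbf h^{\mathrm T}\mathbf u-s\kappa)^2+\kappa(c_N-\kappa)-\|\mathbf h\|^2}{\kappa}\ge0\tag{7}$$

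Finally, let $A_\pm=\{\mathbf u:(\mathbf u,\pm1)\in A\}$, $U=A_+\cup A_-$ and $W=A_+\cap A_-$. We apply eq.(6) to each $\mathbf u\in W$. We apply eq.(7) to each $\mathbf u\in U\setminus W$, with the unique $s$ such that $(\mathbf u,s)\in A$. Thus:

$$\begin{aligned}\sum_{\mathbf y\in A}q_{\mathbf H}(\mathbf y)&\le\sum_{\mathbf u\in U}q_{\mathbf H_+}(\mathbf u)+\sum_{\mathbf u\in W}q_{\mathbf H_-}(\mathbf u)+c_N|U\setminus W|\\&\le\partial_{\mathbf c'}(U)+\partial_{\mathbf c'}(W)+c_N|U\setminus W|\\&\le\partial_{\mathbf c'}(A_+)+\partial_{\mathbf c'}(A_-)+c_N|U\setminus W|\\&=\partial_{\mathbf c}(A)\end{aligned}$$

The second line is the induction hypothesis, and the third is submodularity of cut capacities. □

We record two consequences that do not involve learning.

**Corollary 2.**

*(a) Let $A\subseteq\{-1,+1\}^N$ be nonempty, and let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of $\mathbf K=\frac1{|A|}\sum_{\mathbf y\in A}\mathbf y\mathbf y^{\mathrm T}$. The subgraph induced by $A$ has average degree at most $\sum_k\min(1,\sigma_k)$.*

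*(b) Let $\psi$ be a real function on the hypercube and let $\mathbf y$ be uniform. Let $M_{ij}=\mathbb E[\psi(\mathbf y)y_iy_j]$ for $i\ne j$, and $M_{ii}=0$. The nuclear norm of $\mathbf M$ satisfies:*

$$\|\mathbf M\|_*\le\sum_i\mathbb E|\psi(\mathbf y)-\psi(\mathbf y^{\oplus i})|$$

*where $\mathbf y^{\oplus i}$ is $\mathbf y$ with coordinate $i$ flipped.*

*Proof.* Let $\mathbf c=\mathbf 1$. For (a), the average degree is $N-\partial_{\mathbf c}(A)/|A|$. Since $\operatorname{tr}\mathbf K=N$, eq.(4) bounds it by $\operatorname{tr}((\mathbf I-\mathbf H)\mathbf K)+\operatorname{tr}\mathbf H$. Take $\mathbf H$ to be the projection onto the eigenvectors of $\mathbf K$ with eigenvalue above one.

For (b), apply eq.(4) to the sets $\{\psi>t\}$ and integrate over $t$. This bounds $\operatorname{tr}(\mathbf M\mathbf H)=\mathbb E[\psi\, q_{\mathbf H}]$ by half of the right-hand side. Take $\mathbf H$ to be the projection onto the positive eigenspaces of $\mathbf M$. Since $\operatorname{tr}\mathbf M=0$, we have $\operatorname{tr}(\mathbf M\mathbf H)=\|\mathbf M\|_*/2$. □

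The constants in eq.(4) and in part (b) are optimal. For $\mathbf c=\mathbf 1$, $A=\{\mathbf 1\}$, $\mathbf H=\mathbf 1\mathbf 1^{\mathrm T}/N$ and $\psi=\mathbb 1_A$, the ratio of the two sides is $(N-1)/N$ in both.

For Boolean $\psi$, part (b) bounds the nuclear norm of the degree-two Fourier coefficients by twice the total influence. Applying the level-one inequality [16] row by row would lose the square root of a logarithm.

### 3.2 The Learning Rule

Next, we pass from cuts to predictions, in the manner of [1, 9, 12]. We use the following form of Gale's theorem [8]. On a finite undirected graph with edge capacities, a function $q$ that sums to zero is the net outflow of a feasible flow if and only if its sum over every vertex set is at most the capacity of the corresponding cut.

**Lemma 3.** *Let $\mathbf 0\preceq\mathbf H\preceq\operatorname{diag}(\mathbf c)$. There are numbers $\phi_i(\mathbf y_{-i})\in[-c_i,c_i]$ such that:*

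$$(\forall\mathbf y)\quad\sum_{i=1}^Ny_i\,\phi_i(\mathbf y_{-i})=q_{\mathbf H}(\mathbf y)\tag{8}$$

*They can be chosen as a Borel function of $(\mathbf H,\mathbf c)$ that commutes with permutations of the coordinates.*

*Proof.* A pair $(i,\mathbf y_{-i})$ specifies an edge. Let $\phi_i(\mathbf y_{-i})$ be the signed flow along it, from the endpoint with $y_i=+1$ to the endpoint with $y_i=-1$. The left-hand side of eq.(8) is the net outflow at $\mathbf y$. Theorem 1 and Gale's theorem therefore give a solution.

The solutions form a polytope, and we choose its unique point of least Euclidean norm. Uniqueness implies that the choice commutes with permutations.

The polytope has the form $\{\boldsymbol\phi:\mathbf B\boldsymbol\phi\le\mathbf b\}$, with $\mathbf B$ fixed and $\mathbf b$ linear in $(\mathbf H,\mathbf c)$. The chosen point equals $\mathbf B_J^+\mathbf b_J$, where $J$ is its set of active constraints. It is thus the shortest feasible point among finitely many linear functions of $\mathbf b$, which makes it Borel. □

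We can now state the main result. We allow a weight function $\rho\ge0$ on the features, which is needed in Section 4.2. Given a data set, let $\mathbf X$ have rows $\widetilde{\mathbf x}_i^{\mathrm T}$, let $c_i=\rho(\mathbf x_i)$ and $\mathbf C=\operatorname{diag}(\mathbf c)$, and define:

$$\mathbf P=\mathbf C^{1/2}\mathbf X(\mathbf X^{\mathrm T}\mathbf C\mathbf X+N\lambda\mathbf I)^{+}\mathbf X^{\mathrm T}\mathbf C^{1/2}$$

This matrix does not depend on the labels. It satisfies $\mathbf 0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P\le n$.

**Theorem 4.** *For every $N\ge1$, $\lambda\ge0$ and Borel function $\rho\ge0$, there is a learning rule $f_{\lambda,\rho}$ such that on every data set $D$ of $N$ samples:*

$$\sum_ic_i\ell_i=\frac12\min_{\mathbf w}\Big[\sum_ic_i(y_i-\mathbf w^{\mathrm T}\widetilde{\mathbf x}_i)^2+N\lambda\|\mathbf w\|^2\Big]+\frac12\sum_ic_iP_{ii}\tag{9}$$

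*In particular, the rule $f_\lambda$ obtained for $\rho\equiv1$ satisfies:*

$$(\forall D)\quad\mathcal E(f_\lambda|D)=\frac12\left(\frac1{1+\widehat{\mathcal F}_\lambda}+\frac{\widehat d_\lambda}{N}\right)\tag{10}$$

*Proof.* Given $m$ training samples and a test point, call the test point $\mathbf x_N$. Form $\mathbf H=\mathbf C^{1/2}\mathbf P\mathbf C^{1/2}$, which satisfies $\mathbf 0\preceq\mathbf H\preceq\mathbf C$, and take $\boldsymbol\phi$ from Lemma 3. The rule outputs $\phi_N(y_1,\dots,y_m)/c_N$, or zero if $c_N=0$.

Since $\boldsymbol\phi$ commutes with permutations, the output does not depend on the order of the training samples. For the same reason, all $N$ leave-one-out predictions on $D$ come from a single flow. That is, $c_if_{\lambda,\rho}(\mathbf x_i|D_{-i})=\phi_i(\mathbf y_{-i})$ for every $i$. By eq.(8):

$$2\sum_ic_i\ell_i=\operatorname{tr}\mathbf C-q_{\mathbf H}(\mathbf y)=\mathbf y^{\mathrm T}(\mathbf C-\mathbf H)\mathbf y+\operatorname{tr}\mathbf H$$

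By the normal equations, $\mathbf y^{\mathrm T}(\mathbf C-\mathbf H)\mathbf y$ is the minimum in eq.(9). Also, $\operatorname{tr}\mathbf H=\sum_ic_iP_{ii}$. For $\rho\equiv1$, the minimum equals $N\widehat{\mathcal L}_\lambda$ by eq.(3), and $\operatorname{tr}\mathbf P=\widehat d_\lambda$. □

### 3.3 Tightness

We now show that eq.(10) is optimal in two senses. No rule dominates it, and it gives the minimax error for a given Fisher bound up to an additive $1/N$.

**Theorem 5.** *Let $f$ be any learning rule.*

*(a) Fix the features $\mathbf x_1,\dots,\mathbf x_N$. If $\mathcal E(f|D)\le\mathcal E(f_\lambda|D)$ for all labelings, then equality holds for all labelings.*

*(b) Let $n\ge2$ and $0\le k\le N-n+2$ be integers. There is a data set with $\widehat{\mathcal L}\le k/N$ on which $\mathcal E(f|D)\ge\frac{k+n-2}{2N}$. The error of $f_0$ is at most $\frac{k+n}{2N}$ on every data set with $\widehat{\mathcal L}\le k/N$.*

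*Proof.* A uniform label that is independent of the remaining data is mispredicted with probability $1/2$. Hence every rule has average error $1/2$ over all labelings, which proves (a).

For (b), place $k$ samples at the origin and one sample at each of the basis vectors $\mathbf e_1,\dots,\mathbf e_{n-2}$. Give these samples independent uniform labels. Place the remaining samples at $\mathbf e_{n-1}$ with label $+1$. A linear function with zero intercept fits all labels away from the origin, so $\widehat{\mathcal L}\le k/N$ by eq.(3). The expectation of $\sum_i\ell_i$ is at least $(k+n-2)/2$, and some labeling reaches this value. The last assertion follows from eq.(10). □

Finally, we show that the analogue of Theorem 4 for the square loss is false, even as an inequality.

**Theorem 6.** *Let $N=nk$. For every real-valued predictor $v(\mathbf x|T)$, there is a data set on which:*

$$\frac1N\sum_i\big(y_i-v(\mathbf x_i|D_{-i})\big)^2\ge\widehat{\mathcal L}+\Big(2-\frac3{\sqrt k}\Big)\frac nN$$

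*Proof.* Place $k$ samples at each of $\mathbf 0,\mathbf e_1,\dots,\mathbf e_{n-1}$. Affine functions take arbitrary values at these points, so $N\widehat{\mathcal L}$ is the within-group sum of squares.

Independently for each group, draw $\pi\sim\mathrm{Beta}(\sqrt k/2,\sqrt k/2)$, and then draw independent labels that equal $+1$ with probability $\pi$. Let $\nu=\mathbb E[4\pi(1-\pi)]=\sqrt k/(\sqrt k+1)$. The expected sum of squares in one group is $(k-1)\nu$.

A $\mathrm{Beta}(a,b)$ variable has variance $\mathbb E[\pi(1-\pi)]/(a+b)$. After $k-1$ labels, the posterior has $a+b=\sqrt k+k-1$. Hence every leave-one-out prediction has expected square loss at least $\nu+\nu/(\sqrt k+k-1)$. The expected excess in one group is at least:

$$\nu\left(1+\frac{k}{\sqrt k+k-1}\right)\ge\Big(1-\frac1{\sqrt k}\Big)\Big(2-\frac1{\sqrt k}\Big)\ge2-\frac3{\sqrt k}$$

We sum over the $n$ groups and choose a labeling that reaches the expectation. □

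## 4 Finite-Sample Guarantees

In this section, the data are random. The expected risk $\mathcal R(f)$ is the probability that the rule, trained on the first $m$ samples, misclassifies sample $N=m+1$.

### 4.1 Exchangeable Samples

First, we show that eq.(10) is an unbiased estimate of the risk.

**Theorem 7.** *Let the $m+1$ samples be exchangeable. With no moment assumption:*

$$\mathcal R(f_\lambda)=\frac12\,\mathbb E\left[\frac1{1+\widehat{\mathcal F}_\lambda}+\frac{\widehat d_\lambda}{m+1}\right]\tag{11}$$

*If their common marginal has finite second moments, then:*

$$\mathcal R(f_\lambda)\le\frac12\left(\frac1{1+\mathcal F_\lambda}+\frac{d_\lambda}{m+1}\right)\tag{12}$$

*Proof.* By exchangeability and symmetry of the rule, every $\ell_i$ has expectation $\mathcal R(f_\lambda)$. Thus eq.(11) follows from eq.(10).

The expectation of a minimum is at most the minimum of the expectations, so eq.(3) gives $\mathbb E[\widehat{\mathcal L}_\lambda]\le\mathcal L_\lambda$. For $\lambda>0$, the function $d_\lambda=n-\lambda\operatorname{tr}(\mathbf S+\lambda\mathbf I)^{-1}$ is concave in $\mathbf S$, so $\mathbb E[\widehat d_\lambda]\le d_\lambda$. For $\lambda=0$, every $\mathbf z_i$ lies in the range of $\mathbf S$ almost surely, so $\widehat d\le d$. □

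Eq.(12) has a dimension-free form in terms of the Gibbs-Fisher function of [10]. Let $\mathcal Q$ be a distribution on the ellipsoid $\mathbf w^{\mathrm T}\mathbf S\mathbf w=1$, and let $\alpha=\mathbb E_{\mathcal Q}[\mathbf w^{\mathrm T}\boldsymbol\mu]\in[-1,1]$. That function is then $\mathcal F(\mathcal Q)=\alpha^2/(1-\alpha^2)$. We evaluate eq.(3) at $\alpha\mathbf w$, average over $\mathcal Q$, and use $d_\lambda\le\operatorname{tr}\mathbf S/\lambda$. For $\lambda=1/\sqrt{m+1}$, this gives:

$$(\forall\mathcal Q)\quad\mathcal R(f_\lambda)\le\frac1{2(1+\mathcal F(\mathcal Q))}+\frac{\mathbb E_{\mathcal Q}\|\mathbf w\|^2+\operatorname{tr}\mathbf S}{2\sqrt{m+1}}$$

### 4.2 Covariate Shift

Now let all samples be independent, with the training samples drawn from $\mathcal Z$ and the test sample from $\mathcal Z'$. We assume that $d\mathcal Z'/d\mathcal Z=\rho(\mathbf x)$ is known, as in importance-weighted learning [3] and weighted conformal prediction [18]. The *power function* of the pair is:

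$$\beta(\alpha)=\sup\big\{\mathbb E_{\mathcal Z'}[\varphi(\mathbf x)]\ :\ 0\le\varphi\le1,\ \mathbb E_{\mathcal Z}[\varphi(\mathbf x)]\le\alpha\big\}$$

This is the power of the best level-$\alpha$ test of $\mathcal Z$ against $\mathcal Z'$. It is at most $\alpha\sup\rho$. By the Cauchy–Schwarz inequality, it is also at most $\alpha+\sqrt{\alpha\,\chi^2(\mathcal Z'\|\mathcal Z)}$.

**Theorem 8.** *Let $\mathcal Z'$ have finite second moments and Fisher bound $\mathcal L'$. Then:*

$$\mathcal R(f_{0,\rho})\le\frac12\left(\mathcal L'+\beta\Big(\frac n{m+1}\Big)\right)\tag{13}$$

*Proof.* Let $\mathbb E$ refer to $N$ independent samples from $\mathcal Z$. By a change of measure and symmetry, $\mathcal R(f_{0,\rho})=\mathbb E[c_N\ell_N]=\frac1N\mathbb E[\sum_ic_i\ell_i]$.

We apply eq.(9). For each fixed $\mathbf w$, the weighted sum of squares has expectation $N\,\mathbb E_{\mathcal Z'}[(y-\mathbf w^{\mathrm T}\widetilde{\mathbf x})^2]$. Hence its minimum has expectation at most $N\mathcal L'$.

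For the second term, let $\varphi(\mathbf x)=\mathbb E[P_{NN}\mid\mathbf x_N=\mathbf x]\in[0,1]$. We have $\mathbb E_{\mathcal Z}[\varphi]=\mathbb E[\operatorname{tr}\mathbf P]/N\le n/N$. Therefore $\frac1N\mathbb E[\sum_ic_iP_{ii}]=\mathbb E_{\mathcal Z'}[\varphi]\le\beta(n/N)$. □

Finally, we show that the better of $f_{0,\rho}$ and a fair coin is minimax optimal as $n\to\infty$, uniformly in the other parameters. By the Neyman–Pearson lemma, every power function has the form $\beta(\alpha)=\int_0^{\min(\alpha,1)}\rho_0(t)\,dt$ for a nonincreasing density $\rho_0$ on $[0,1]$. The case $\rho_0\equiv1$ shows that both constants in eq.(12) are tight.

**Theorem 9.** *Fix a power function $\beta$, a number $L\in(0,1)$ and $n\ge28$. Every learning rule, even one that knows $\rho$ and $L$, satisfies:*

$$\sup\ \mathcal R(f)\ge\frac L2+\frac{1-3n^{-1/3}}2\,\min\Big(1-L,\ \beta\Big(\frac n{m+1}\Big)\Big)$$

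*where the supremum is over pairs $(\mathcal Z,\mathcal Z')$ with power function $\beta$ and $\mathcal L'=L$.*

*Proof.* Choose $\tau\in(0,1)$ with $\beta(\tau)=1-L$. Let $\varepsilon=2n^{-1/3}$ and $p=\min(\tau,(1-\varepsilon)n/N)$.

Let $t$ be uniform on $[0,1]$ under $\mathcal Z$, and have density $\rho_0$ under $\mathcal Z'$. Independently, let $y$ be a uniform sign and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_{n-3})$. For a parameter $\boldsymbol\theta\in\mathbb R^{n-3}$, define:

$$\mathbf x=\begin{cases}(t,\ \boldsymbol\xi,\ y+\boldsymbol\theta^{\mathrm T}\boldsymbol\xi),&t\le p\\(t,\ \mathbf 0,\ y),&p<t\le\tau\\(t,\ \mathbf 0,\ 0),&\tau<t\end{cases}$$

The density ratio is $\rho_0(t)$ for every $\boldsymbol\theta$. The regression function $\mathbb E[y|\mathbf x]=(0,-\boldsymbol\theta^{\mathrm T},1)\,\mathbf x$ is linear. It equals $y$ for $t\le\tau$ and zero otherwise, so $\mathcal L'=L$ by eq.(3). Test samples with $t>\tau$ contribute $L/2$ to the risk of any rule.

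Let $B$ be the number of training samples with $t\le p$. Its mean is at most $(1-\varepsilon)n$ and its variance is at most $n$. By Chebyshev's inequality:

$$\mathbb P[B\ge n-3]\le\frac n{(\varepsilon n-3)^2}\le n^{-1/3}$$

Thus, with probability at least $(1-n^{-1/3})\beta(p)$, the test sample has $t\le p$ and $B+1\le n-3$.

Now draw $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. On the above event, condition on all values of $t$ and $\boldsymbol\xi$ and on the training labels. The only remaining observations are the last coordinates of the $B+1$ samples with $t\le p$. They form a vector $\mathbf a+\boldsymbol\Xi\boldsymbol\theta$, where $\mathbf a$ contains the labels of these samples and $\boldsymbol\Xi$ has their vectors $\boldsymbol\xi$ as rows.

Almost surely, $\boldsymbol\Xi$ has full row rank. The two values of the test label therefore give Gaussian laws with fixed means and the same nonsingular covariance $\sigma^2\boldsymbol\Xi\boldsymbol\Xi^{\mathrm T}$. Their total variation distance tends to zero as $\sigma\to\infty$, so the conditional error tends to $1/2$. By dominated convergence:

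$$\sup_{\boldsymbol\theta}\mathcal R(f)\ge\frac L2+\frac12(1-n^{-1/3})\beta(p)$$

Since $\beta$ is concave and nondecreasing, $\beta(p)\ge(1-\varepsilon)\min(1-L,\beta(n/N))$. This gives the stated bound. □

## 5 Concluding Remarks

Our rule solves a flow problem on $2^N$ vertices. We do not know whether eq.(10) can be attained in polynomial time, or by a Gibbs linear classifier. Our guarantees for random data hold in expectation, and it would be useful to obtain high-probability versions with the same leading constants. The proof of Theorem 1 also relies on having two labels, since the two rank-one perturbations cancel in eq.(6). A sharp multiclass analogue, based on the trace criteria of discriminant analysis, remains open.

## A Derivation of Equation (1)

We recall the argument of [7] in our notation. Let $\mathbf H$ be the projection onto the column space of $\mathbf X$, and let $\gamma_i=H_{ii}$ and $h_i=\sum_{j\ne i}H_{ij}y_j$. The least-squares residual is $r_i=(1-\gamma_i)y_i-h_i$, and the Forster–Warmuth prediction is $v_i=(1-\gamma_i)h_i$. We have:

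$$(y_i-v_i)^2-r_i^2=\big(1-(1-\gamma_i)^2\big)(1-h_i^2)\le2\gamma_i$$

Summing over $i$ gives $\sum_i(y_i-v_i)^2\le N\widehat{\mathcal L}+2n$.

Now predict the sign of $v_i+b$, with $b$ uniform on $[-\frac12,\frac12]$. The error probability is at most $\frac12\max(0,1-2y_iv_i)\le\frac12(y_i-v_i)^2$, which proves eq.(1).

To see that this classifier needs the factor 2, take the features in Theorem 6 with $k$ even, and use balanced labels in each group. Then $\widehat{\mathcal L}=1$ and $y_iv_i=-(1-1/k)/k$. The leave-one-out error equals $\frac12\big(\widehat{\mathcal L}+2(1-1/k)\frac nN\big)$.
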